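\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\term}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cstar}{(\mathbb{C}\setminus\{0\})}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem Statement}

\title{On the Exact Solution Count of the Algebraic Load Flow Equations
of a Given Power Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

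\begin{abstract}
\noindent
Chen and Mehta proved that on every network topology the BKK bound for the
algebraic load flow equations is attained by some admittance matrix. That
matrix is not explicit and need not describe a physical network. We determine
the number of complex solutions, under generic injections, for every symmetric
admittance matrix. It is an explicit signed sum that depends only on ranks of
submatrices, and it equals the BKK bound if and only if no minor in an explicit
list vanishes. For lossless networks the formula holds, with multiplicities,
for all injections in which every non-reference bus consumes active power. The
criterion remains valid in the presence of PV buses, and it remains sufficient
when zero-injection buses are added. As a consequence, on every connected
topology one explicit lossless network without shunts attains the BKK bound for
all choices of bus types.
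\end{abstract}

%==============================================================================
\section{Introduction}

The steady states of an AC power network are the solutions of its load flow
equations. Homotopy continuation finds all of them by computing the complex
solutions of a polynomial version of these equations, so the number of complex
solutions governs its cost. Chen and Mehta \cite{CM} showed that the maximum of
this number, over all admittance matrices on a given graph, is the
Bernshtein--Kushnirenko--Khovanskii (BKK) bound.

Their theorem is an existence statement about matrices whose nonzero entries
vary independently. The matrices of actual networks form a set of measure zero
among these. They are symmetric in the absence of phase shifters, their rows
sum to zero in the absence of shunts and transformers, and they are often taken
to be lossless. The theorem does not say whether the bound is reached on this
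set, or how many solutions a particular network has. It also assumes that all
non-reference buses are of type PQ.

The goal of this paper is to replace the maximum by the count for each
individual network. We prove the following.
\begin{enumerate}
\item For any mixture of PQ and PV buses, a symmetric admittance matrix attains
the bound if and only if its \emph{essential minors} are nonzero. The condition
is sufficient for all admittance matrices, also with zero-injection buses
(Theorem~\ref{thm:criterion}).
\item For all bus types, the bound is attained by almost all physical networks,
and by an explicit inductive one (Theorem~\ref{thm:physical}).
\item With PQ buses, the count for \emph{every} symmetric matrix is given by a
closed formula (Theorem~\ref{thm:formula}). For lossless networks the
genericity of the injections can be replaced by an explicit condition
(Theorem~\ref{thm:lossless}).
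\end{enumerate}

In Sec.~\ref{sec:formulation} we fix the equations, state the problems and
review earlier work. Sec.~\ref{sec:main} contains the theorems and a
consequence for homotopy methods. In Sec.~\ref{sec:cases} we apply them to
specific networks, and in Sec.~\ref{sec:conclusion} we list what remains open.
The technical tools are collected in the appendices.

%==============================================================================
\section{Algebraic formulation}\label{sec:formulation}

Let $G=(B,E)$ be a connected undirected graph on the buses $B=\{0,\dots,n\}$,
$n\ge1$, with a loop at every bus. An \term{admittance matrix} on $G$ is a
complex matrix $Y$ with $Y_{ij}\ne0$ exactly when $(i,j)\in E$. We write
$Y[I,J]$ for the submatrix with rows $I$ and columns $J$, and $\bar Y$ for the
entrywise conjugate. Bus $0$ is the reference bus. As in \cite{LSY,CM}, the
conjugates of the voltages $v_i$ are replaced by independent variables $u_i$.
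We normalize $v_0=u_0=1$ and put
\[
  w_i=\sum_{j=0}^nY_{ij}v_j,\qquad z_i=\sum_{j=0}^n\bar Y_{ij}u_j .
\]
The set $[n]=\{1,\dots,n\}$ is partitioned into PQ buses $\cQ$, PV buses $\cV$
and zero-injection buses $\cZ$. The \term{algebraic load flow equations} are
\begin{equation}\label{eq:system}
\begin{aligned}
  v_iz_i&=s_i, & u_iw_i&=s_i' && (i\in\cQ),\\
  v_iz_i+u_iw_i&=p_i, & v_iu_i&=r_i && (i\in\cV),\\
  z_i&=0, & w_i&=0 && (i\in\cZ).
\end{aligned}
\end{equation}
The system of \cite{CM} is the case $\cQ=[n]$. The equations containing $s_i$,
$s_i'$ or $p_i$ will be called \emph{power equations}.

The \term{data} $(s,s',p,r)$ range over $\C^{2m}$, where $m=n-|\cZ|$. Physical
data have $s_i=S_i$ and $s_i'=\bar S_i$ for the complex injection $S_i$, while
$p_i\in\R$ is twice the active injection and $r_i>0$. They form an open subset
of a real form of $\C^{2m}$. Hence whatever holds for \term{generic} data, that
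is, outside a proper algebraic subset, holds for almost all physical data.

The \term{solution count} $N(Y)$ is the number of isolated solutions of
\eqref{eq:system} in $\Cstar^{2n}$ for generic data. These solutions are
nonsingular. Indeed, isolated solutions can exist only if the linear equations
for $\cZ$ are independent, and then Sard's theorem applies on the affine space
they define. Since isolated solutions persist under perturbation, no data give
more than $N(Y)$ of them.

The adjacency polytope of \cite{CM} is
$\nabla_G=\conv\{(\mathbf e_i,\mathbf e_j):(i,j)\in E\}\subset\R^{2n}$, where
$\mathbf e_0=\mathbf 0$. Assign $\nabla_G$ to each power equation, the segment
from $\mathbf 0$ to $(\mathbf e_i,\mathbf e_i)$ to the equation $v_iu_i=r_i$,
and its own Newton polytope to each linear equation. Let $\mu$ be the mixed
volume of these $2n$ polytopes. It depends only on $G$ and the bus types. For
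$\cQ=[n]$ it is the normalized volume $\mu_G$ of $\nabla_G$, called the AP
bound. By Theorem~\ref{thm:bernshtein} and the monotonicity of mixed volume,
\begin{equation}\label{eq:chain}
  N(Y)\;\le\;\text{BKK bound}\;\le\;\mu .
\end{equation}

\begin{problem}\label{prb:which}
Which admittance matrices attain these bounds? Do physical networks attain
them?
\end{problem}

\begin{problem}\label{prb:count}
What is $N(Y)$ for a given matrix $Y$?
\end{problem}

The topology independent bound $\binom{2n}{n}$ is due to Baillieul and Byrnes
\cite{BB} and to Li, Sauer and Yorke \cite{LSY}. Molzahn, Mehta and Niemerg
\cite{MMN} studied sparse networks experimentally and noted that electrical
parameters and PV buses may lower the count. For $\cQ=[n]$, the main theorem of
\cite{CM} says that the first inequality in \eqref{eq:chain} is an equality for
some $Y$. Chen \cite{Chen} showed that the second is an equality, and Davis and
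Chen \cite{DC} described $\mu_G$ combinatorially. For $\cV=[n]$, Chen,
Korchevskaia and Lindberg \cite{CKL} proved that generic symmetric couplings
attain the bound. They also described the exceptional couplings of the Kuramoto
equations through balanced subnetworks.

The closest results for individual matrices concern a single bilinear form.
Clarke, Ho\c{s}ten, Kushnerchuk and Oldekop \cite{CHKO} showed that its maximum
likelihood degree is the beta invariant of a matroid; see \cite{AEP} for the
tropical counterpart. Fevola and Matsubara-Heo \cite{FM} expressed the
principal $A$-determinant of a sparse bilinear form through minors. A lossless
network with PQ buses is governed by one bilinear form, and in that case
Theorems~\ref{thm:criterion} and~\ref{thm:formula} are close relatives of these
results. With losses, \eqref{eq:system} involves two different forms, and PV
buses couple the two.

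%==============================================================================
\section{The Exact Number of Solutions}\label{sec:main}

We need only a weak form of symmetry. A matrix $Y$ is \term{minor-symmetric} if
$\det Y[I,J]=0$ implies $\det Y[J,I]=0$. Equivalently,
$\rank Y[I,J]=\rank Y[J,I]$ for all $I,J\subseteq B$. Symmetric matrices,
skew-Hermitian matrices and generic admittance matrices on $G$ have this
property.

%------------------------------------------------------------------------------
\subsection{When the BKK bound is attained}

\begin{definition}
A minor $\det Y[I,J]$ is \term{essential} if $0\notin I$, if $I\cap J$ contains
no PV bus, and if there is a bijection $\pi:I\to J$ with $(i,\pi(i))\in E$ for
all $i\in I$.
\end{definition}

The last condition says that the topology does not force the minor to vanish.

\begin{theorem}\label{thm:criterion}
Let $Y$ be an admittance matrix on $G$, with any choice of bus types.
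\begin{itemize}
\item[(A)] If all essential minors of $Y$ are nonzero, then $N(Y)=\mu$.
\item[(B)] If $Y$ is minor-symmetric, $\cZ=\emptyset$, and some essential minor
vanishes, then $N(Y)<\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
We examine the facial systems of Theorem~\ref{thm:bernshtein} for the polytopes
that define $\mu$. Let $\omega=(\alpha,\beta)\ne0$ give weight $\alpha_j$ to
$v_j$ and weight $\beta_i$ to $u_i$, and put $\alpha_0=\beta_0=0$. Let
$w_i^\alpha$ and $z_i^\beta$ be the sums of the terms of largest weight in
$w_i$ and $z_i$. Set
\[
  h=\max_{(i,j)\in E}(\beta_i+\alpha_j)\ge0,\qquad
  F=\{(i,j)\in E:\beta_i+\alpha_j=h\}.
\]
By the \emph{flow} we mean the action
$v_j\mapsto e^{t\alpha_j}v_j$, $u_i\mapsto e^{t\beta_i}u_i$ of $t\in\C$.

\medskip
(A) There are finitely many facial systems, so it suffices to show that each
has no solution in the torus for generic data. If $\alpha_i+\beta_i\ne0$ for
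some $i\in\cV$, the facial system contains $v_iu_i=0$ or $r_i=0$. We may
therefore assume
\begin{equation}\label{eq:pv}
  \alpha_i+\beta_i=0\qquad(i\in\cV).
\end{equation}

\emph{Case $h=0$.} The facial system consists of the equations
$w_i^\alpha=z_i^\beta=0$ for $i\in\cZ$, and of $2m$ equations that equate the
data with polynomials of weight zero. By Lemma~\ref{lem:hall}, the first group
defines a subset $X$ of the torus that is empty or has dimension $2m$. The flow
preserves $X$, has no fixed point, and leaves the $2m$ polynomials invariant.
So they map $X$ onto a set of dimension less than $2m$, which generic data
avoid.

\emph{Case $h>0$.} Let $I$ and $J$ be the sets of first and second coordinates
of the pairs in $F$. Put
\[
  T=I\cap J\cap\cV,\qquad I'=I\setminus(T\cup\{0\}),\qquad
  J'=J\setminus(T\cup\{0\}).
\]
The facial part of $u_iw_i$ is $u_iw_i^\alpha$ if $i\in I$ and zero otherwise,
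and similarly for $v_jz_j$ and $J$. With $\phi_i=w_i^\alpha/v_i$ and
$\psi_i=z_i^\beta/u_i$, the facial system thus implies
\begin{equation}\label{eq:face}
  w_i^\alpha=0\ \ (i\in I'),\qquad z_j^\beta=0\ \ (j\in J'),\qquad
  \phi_i+\psi_i=0\ \ (i\in T).
\end{equation}
These equations involve only the variables $v_j$, $j\in J\setminus\{0\}$, and
$u_i$, $i\in I\setminus\{0\}$. We work in the torus of these variables. Its
dimension exceeds the number of equations by $|T|$. By \eqref{eq:pv},
\begin{equation}\label{eq:weights}
  w_i^\alpha\text{ has weight }h+\alpha_i\ \ (i\in I\cap\cV),\qquad
  z_j^\beta\text{ has weight }h+\beta_j\ \ (j\in J\cap\cV).
\end{equation}

Suppose that the facial system is solvable for a Zariski dense set of data.
Then the map $\rho=(v_iu_i)_{i\in T}$ to $\C^T$ is dominant on some irreducible
component $W$ of the solution set of \eqref{eq:face}. (For $T=\emptyset$ this
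just says that a component exists.) Choose a smooth point $x\in W$ at which
$d\rho$ is surjective on $T_xW$. For $i\in T$ both $\phi_i$ and $\psi_i$ have
weight $h$, so the flow preserves $W$ and $\rho$. It has no fixed point because
$h\ne0$. Hence $\dim W>|T|$, and the differentials of \eqref{eq:face} satisfy a
nontrivial relation at $x$:
\begin{equation}\label{eq:relation}
  \sum_{i\in I'}a_i\,dw_i^\alpha+\sum_{j\in J'}b_j\,dz_j^\beta
  +\sum_{i\in T}c_i\,d(\phi_i+\psi_i)=0 .
\end{equation}

Define a linear operator $\Theta$ on the cotangent space of the torus at $x$ by
\[
  \Theta\,dv_j=\alpha_j\,dv_j,\qquad \Theta\,du_i=(2h-\beta_i)\,du_i .
\]
It multiplies each $dw_i^\alpha$ and each $dz_j^\beta$ by a scalar. For
$i\in T$, by \eqref{eq:pv} and \eqref{eq:weights}, it multiplies both
$dw_i^\alpha$ and $dz_i^\beta$ by $h+\alpha_i$, and $du_i$ by $2h+\alpha_i$.
Therefore
\[
  \Theta\,d\phi_i=(h+\alpha_i)\,d\phi_i+h\phi_i\frac{dv_i}{v_i},\qquad
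  \Theta\,d\psi_i=(h+\alpha_i)\,d\psi_i-h\psi_i\frac{du_i}{u_i}.
\]
Apply $\Theta$ to \eqref{eq:relation} and restrict to $T_xW$, on which the
differentials of \eqref{eq:face} vanish. Since $\psi_i(x)=-\phi_i(x)$, we get
\[
  h\sum_{i\in T}c_i\,\phi_i(x)\,\frac{d(v_iu_i)}{v_iu_i}=0\quad\text{on }T_xW .
\]
As $d\rho$ is surjective, $c_i\phi_i(x)=0$ for all $i\in T$.

Whenever $c_i\ne0$, it follows that $w_i^\alpha$ and $z_i^\beta$ vanish at $x$
and that $d(\phi_i+\psi_i)=dw_i^\alpha/v_i+dz_i^\beta/u_i$ there. So the
$dv$-part of \eqref{eq:relation} is a relation among the differentials of forms
$w_i^\alpha$ that vanish at $x$, and the $du$-part is such a relation for the
forms $z_j^\beta$. By \eqref{eq:weights}, Lemma~\ref{lem:hall} applies to both,
after the remaining variables are set to $1$. It gives $a=0$, $b=0$ and $c=0$,
a contradiction.

\medskip
(B) Let $\det Y[I,J]$ be a vanishing essential minor of smallest size, with
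bijection $\pi$. By minor-symmetry there are nonzero vectors $v_J$ and $u_I$
with
\[
  Y[I,J]\,v_J=0,\qquad \bar Y[J,I]\,u_I=0 .
\]
If $J_1$ is the support of $v_J$, the essential minor
$\det Y[\pi^{-1}(J_1),J_1]$ vanishes, so $J_1=J$. If $I_1$ is the support of
$u_I$, then $\det Y[\pi(I_1),I_1]=0$. Hence the essential minor
$\det Y[I_1,\pi(I_1)]$ vanishes, and $I_1=I$. If $0\in J$, scale $v_J$ so that
$v_0=1$.

No bus $k\in\cV\cup\{0\}$ lies in $I\cap J$. Put $\alpha_j=1$ for $j\in J$ and
$\beta_i=1$ for $i\in I$. For $k\in\cV\cup\{0\}$, put $\beta_k=-1$ if $k\in J$
and $\alpha_k=-1$ if $k\in I$. Let all other weights be zero. If $0\in J$,
subtract $1$ from every $\alpha_j$ and add $1$ to every $\beta_i$. Now
$\alpha_0=\beta_0=0$, condition \eqref{eq:pv} holds, $h=2$, and
$F=E\cap(I\times J)$.

The vectors $v_J$ and $u_I$ solve all facial power equations. For $i\in\cV$ at
most one of $v_i,u_i$ has been assigned, so we can also arrange
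$v_iu_i=r_i\ne0$. Thus the facial system has a solution in the torus. Finally,
$\mu>0$, because $\nabla_G$ has dimension $2n$ for connected $G$ and the
segments are linearly independent. Theorem~\ref{thm:bernshtein} gives
$N(Y)<\mu$.
\end{proof}

%------------------------------------------------------------------------------
\subsection{Physical networks}

Number the lines (the edges that are not loops) by $k=1,2,\dots$, and let $D$
be the signed bus-line incidence matrix. A network with line admittances $y_k$
and shunt admittances $\sigma_i$ has
\begin{equation}\label{eq:laplacian}
  Y=D\diag(y)D^{\mathsf T}+\diag(\sigma).
\end{equation}
We call it \term{inductive} if $\sigma=0$ and every $y_k$ is a positive
multiple of $-\mathrm i$. The next theorem completes our answer to
Problem~\ref{prb:which}.

\begin{theorem}\label{thm:physical}
The inductive network on $G$ with $y_k=-\mathrm i\,2^{2^k}$ has $N(Y)=\mu$ for
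every choice of bus types. For any prescribed shunts and any prescribed
arguments of the $y_k$, the same holds for almost all magnitudes $|y_k|$.
\end{theorem}

\begin{proof}
First let $\sigma=0$, and let $\det Y[I,J]$ be essential, with bijection $\pi$.
By the Cauchy--Binet formula,
\begin{equation}\label{eq:forests}
  \det Y[I,J]=\sum_{|K|=|I|}\det D[I,K]\,\det D[J,K]\prod_{k\in K}y_k .
\end{equation}
Here $\det D[I,K]=\pm1$ if the lines $K$ form a forest on $B$ in which every
tree has exactly one bus outside $I$, and $\det D[I,K]=0$ otherwise
\cite{Chaiken}.

We exhibit a nonzero term. The arrows $i\to\pi(i)$ split $B$ into cycles inside
$I\cap J$, paths from $I\setminus J$ to $J\setminus I$, and isolated buses
outside $I\cup J$. Each path or isolated bus is a tree with exactly one bus
outside $I$ and exactly one outside $J$. There is at least one such tree, since
$0\notin I$. As $G$ is connected, the buses on the cycles can be attached to
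these trees one at a time. The resulting forest contributes to
\eqref{eq:forests}.

For the stated $y_k$, the sum \eqref{eq:forests} is $(-\mathrm i)^{|I|}$ times
a nonempty signed sum of distinct powers of $2$, so it is nonzero. With fixed
shunts, the minor is a polynomial in $y$ whose part of top degree is
\eqref{eq:forests}. It is therefore nonzero for almost all magnitudes, and so
are the diagonal entries of $Y$. Theorem~\ref{thm:criterion}(A) now applies.
\end{proof}

The Newton polytopes of \eqref{eq:system} for any admittance matrix on $G$
contain those for an inductive network. Hence the BKK bound in \eqref{eq:chain}
always equals $\mu$. The case $\cQ=[n]$ recovers the results of \cite{CM} and
\cite{Chen} quoted above.

%------------------------------------------------------------------------------
\subsection{A formula for the solution count}

We turn to Problem~\ref{prb:count}. In this subsection $Y$ may have any pattern
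of zeros. For $I,J\subseteq[n]$ put
\[
  \eps(I,J)=
  \begin{cases}
    1&\text{if }\rank Y[I,J\cup\{0\}]=\rank Y[I,J],\\
    0&\text{otherwise.}
  \end{cases}
\]
In circuit terms, $\eps(I,J)=1$ when some voltage profile with $v_0=1$ is zero
on $[n]\setminus J$ and injects no current at the buses of $I$.

\begin{theorem}\label{thm:formula}
Let $\cQ=[n]$. For every minor-symmetric matrix $Y$,
\begin{equation}\label{eq:formula}
  N(Y)=\sum_{I,J\subseteq[n]}(-1)^{|I|+|J|}\,\eps(I,J)\,\eps(J,I).
\end{equation}
\end{theorem}

\begin{proof}
If a row $i\in[n]$ of $Y$ is zero, then $N(Y)=0$. Column $i$ is zero as well,
so the terms with $i\in I$ cancel those with $i\notin I$. Assume from now on
that there is no such row.

By minor-symmetry, $\bar Y$ and $Y^{\mathsf T}$ have the same vanishing minors.
By Lemma~\ref{lem:pattern}, $N(Y)$ is therefore also the generic number of
solutions of
\begin{equation}\label{eq:transposed}
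  v_j\,(Y^{\mathsf T}u)_j=s_j,\qquad u_jw_j=s_j'\qquad(j\in[n]).
\end{equation}
This step removes the effect of the losses. When all data are nonzero, the
substitution $u_i=s_i'/w_i$ turns \eqref{eq:transposed} into
\begin{equation}\label{eq:critical}
  dw_0+\sum_{i=1}^ns_i'\,\frac{dw_i}{w_i}-\sum_{j=1}^ns_j\,\frac{dv_j}{v_j}=0
\end{equation}
on the subset of $\C^n$ where $v_iw_i\ne0$ for all $i\in[n]$. The substitution
preserves multiplicities.

Apply Proposition~\ref{prop:critical} with $f=w_0$ and the $2n$ functions
$v_i,w_i$. A subset of these functions has the form
$A=\{w_i:i\in I\}\cup\{v_j:j\in[n]\setminus J\}$, and
$(-1)^{n+|A|}=(-1)^{|I|+|J|}$. Its common zero set $H_A$ is nonempty if and
only if $\eps(I,J)=1$. In that case $w_0$ is constant on $H_A$ if and only if
$\rank Y[I\cup\{0\},J]=\rank Y[I,J]$. By minor-symmetry this means
$\eps(J,I)=1$.
\end{proof}

\begin{remark}
Let $\hat Y$ be $Y$ with $Y_{00}$ replaced by a generic number. Crapo's beta
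invariant of the column matroid of $[\,\mathrm{Id}\mid\hat Y\,]$ is
$\sum_{I,J\subseteq B}(-1)^{|I|+|J|}\rank\hat Y[I,J]$. Grouping the four terms
that differ only in whether they contain $0$ gives \eqref{eq:formula}. So
$N(Y)$ is this beta invariant, in analogy with \cite{CHKO}.
\end{remark}

\begin{remark}
Zero-injection buses can be included. Suppose that $\cV=\emptyset$, that
$Y[\cZ,\cZ]$ is invertible, and that the equations $w_i=0$, $i\in\cZ$, force no
voltage to vanish. Eliminating $\cZ$ replaces $Y$ by a Schur complement, whose
minors are $\pm\det Y[I\cup\cZ,J\cup\cZ]/\det Y[\cZ,\cZ]$. For generic data the
eliminated variables are nonzero at all solutions. Hence \eqref{eq:formula}
holds with the sum restricted to $I,J\supseteq\cZ$.
\end{remark}

A network is \term{lossless} if $\bar Y=-Y^{\mathsf T}$. For such networks no
genericity assumption is needed.

\begin{theorem}\label{thm:lossless}
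Let $Y$ be a lossless admittance matrix, let $\cQ=[n]$, and suppose that the
injections satisfy
\[
  \sum_{j\in J}S_j+\sum_{i\in I}\bar S_i\ne0
  \qquad\text{for all }I,J\subseteq[n]\text{ not both empty}.
\]
This holds, in particular, if $\operatorname{Re}S_i<0$ for all $i$. Then
\eqref{eq:system} has finitely many solutions, and their number, counted with
multiplicity, is \eqref{eq:formula}.
\end{theorem}

\begin{proof}
The system is \eqref{eq:transposed} with $s_j=-S_j$ and $s_j'=\bar S_j$. The
coefficients in \eqref{eq:critical} are then $\bar S_i$ and $S_j$, so
Proposition~\ref{prop:critical} applies. Its count was evaluated in the
previous proof.
\end{proof}

The equations are unchanged when $(Y,S)$ is replaced by $(cY,\bar cS)$ with
$c\ne0$. So the theorem also covers shunt-free networks with a uniform $R/X$
ratio, after a rotation of the injections.

%------------------------------------------------------------------------------
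\subsection{A real start system for homotopy methods}

\begin{proposition}
Let $\cQ=[n]$, and let $Y$ be the real matrix \eqref{eq:laplacian} with
$\sigma=0$ and $y_k=2^{2^k}$. For the data $s_i=-1$, $s_i'=1$, the system
\eqref{eq:system} has exactly $\mu_G$ solutions, all real and nonsingular.
Their $v$-coordinates are the local maxima of
$\Psi=w_0+\sum_{i=1}^n\log|v_iw_i|$ on $\R^n$.
\end{proposition}

\begin{proof}
Here $\bar Y=Y^{\mathsf T}$, so the system is \eqref{eq:critical} with all
coefficients equal to $1$. By Proposition~\ref{prop:critical} and
Theorems~\ref{thm:physical} and~\ref{thm:formula}, it has $\mu_G$ solutions
counted with multiplicity. The rest is the classical argument for real
arrangements; see \cite{Varchenko}. Evaluating \eqref{eq:critical} on the
vector $\xi=\operatorname{Im}v$ and taking imaginary parts gives
$\sum_\ell d\ell(\xi)^2/|\ell|^2=0$, where $\ell$ runs over the $v_i$ and
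$w_i$, $i\in[n]$. Hence $\xi=0$. The real solutions are the critical points of
$\Psi$, and the Hessian of $\Psi$ is negative definite.
\end{proof}

These data are not physical, but the system has the load flow supports and the
full number of nonsingular solutions. It can therefore start a parameter
homotopy \cite[Ch.~7]{SW} for any network on $G$. Each start solution is found
by maximizing a concave function on a polyhedron, without mixed cells.

%==============================================================================
\section{Solution counts for certain power networks}\label{sec:cases}

In this section all non-reference buses are of type PQ.

\subsection{The ring with four buses}

Consider an inductive network on the ring $0,1,2,3$, and index the admittances
by their end buses. The tridiagonal matrix $Y[[3],[3]]$ has $1+7+9+1=18$
nonsingular square submatrices, including the empty one. Each contributes $1$
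to \eqref{eq:formula}. The pair $(\{2\},\emptyset)$ and its transpose
contribute $-1$ each. The pair $(\{1,3\},\{2\})$ and its transpose contribute
$-1$ each if $y_{01}y_{23}=y_{12}y_{30}$, and all other terms vanish. So $N(Y)$
equals the AP bound $16$ unless the ring is a balanced Wheatstone bridge, in
which case $N(Y)=14$.

\subsection{Complete graphs with identical lines}

If all lines of the complete graph have admittance $y$ and there are no shunts,
then $w_i=y\bigl((n+1)v_i-\sum_jv_j\bigr)$. For $I\subseteq J$ we have
$\eps(I,J)=1$, since $Y[I,I]$ is invertible. For $I\not\subseteq J$, the
conditions defining $\eps(I,J)$ amount to $\sum_jv_j=0$ and $v_i=0$ for
$i\in I$ and for $i\in[n]\setminus J$. They are solvable exactly when
$J\not\subseteq I$. Thus $\eps(I,J)=0$ if and only if $J\subsetneq I$, and
\[
  N(Y)=-2\sum_{J\subsetneq I}(-1)^{|I|+|J|}=2^{n+1}-2 .
\]
This is exponentially smaller than the AP bound $\binom{2n}{n}$. The same
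number was found in \cite{CHHM} for the Kuramoto equations with rank-one
coupling.

\subsection{Topologies on which the bound is always exact}

\begin{proposition}
Every inductive network on $G$ has $N(Y)=\mu_G$ if and only if $G$ has no cycle
of length four or more.
\end{proposition}

\begin{proof}
A forest contributing to \eqref{eq:forests} defines a bijection
$B\setminus I\to B\setminus J$ by matching buses in the same tree. Up to a
factor depending only on $I$ and $J$, its coefficient is the sign of this
bijection \cite{Chaiken}.

Let $C$ be the vertex set of a cycle containing distinct buses $a,b,c,d$ in
this order, with $b=0$ if $0\in C$. Take $I=C\setminus\{b,d\}$ and
$J=C\setminus\{a,c\}$. The cycle can be cut into two paths that pair $a$ with
$b$ and $c$ with $d$, or into two paths that pair $a$ with $d$ and $c$ with
$b$. These two forests have opposite signs. Hence the minor is essential, and
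$\mathrm i^{|I|}\det Y[I,J]$ takes both signs on inductive networks. It
vanishes for one of them, and Theorem~\ref{thm:criterion}(B) applies.

If there is no such cycle, every block of $G$ is a line or a triangle.
Replacing each triangle by a star with a new center gives a tree, and disjoint
paths remain disjoint. A contributing forest links $J\setminus I$ to
$I\setminus J$ by disjoint paths. In a tree such a linkage is unique, because a
flow is determined by its sources and sinks. So all terms of \eqref{eq:forests}
have the same sign, and Theorem~\ref{thm:criterion}(A) applies.
\end{proof}

%==============================================================================
\section{Conclusion and Outlook}\label{sec:conclusion}

The BKK bound is the actual solution count of almost every physical network,
for all bus types. With PQ and PV buses, the symmetric matrices that miss it
are those with a vanishing essential minor. With PQ buses, formula
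\eqref{eq:formula} gives their count.

Several questions remain. We have no closed formula below the bound when PV
buses are present, or when $Y$ is not minor-symmetric. The formula has $4^n$
terms, and we make no claim about computational efficiency. Finally, all our
counts concern complex solutions. The maximum number of physical solutions,
those with $u=\bar v$, is the first problem posed in \cite{CM} and is not
determined here.

%==============================================================================
\appendix
\section{Bernshtein's theorem and initial forms}

Let $f_1,\dots,f_M$ be Laurent polynomials in $M$ variables whose Newton
polytopes are contained in lattice polytopes $P_1,\dots,P_M$. For
$\omega\in\R^M\setminus\{0\}$, the \emph{facial system} keeps those terms of
each $f_k$ that lie on the face of $P_k$ where $\omega$ is maximal.

\begin{theorem}[{Bernshtein \cite{Bernshtein}; see \cite[Ch.~VII]{Mondal} for
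this form}]\label{thm:bernshtein}
The number of isolated common zeros in $\Cstar^M$, counted with multiplicity,
is at most the mixed volume of $P_1,\dots,P_M$. If no facial system has a zero
in $\Cstar^M$, equality holds. If some facial system has such a zero and the
mixed volume is positive, the inequality is strict.
\end{theorem}

\begin{lemma}\label{lem:hall}
Suppose that all essential minors of $Y$ are nonzero. Let $K\subseteq[n]$ be
such that $v_i$ does not occur in $w_i^\alpha$ for any $i\in K\cap\cV$. If the
forms $w_i^\alpha$, $i\in K$, have a common zero in $\Cstar^n$, then their
differentials are linearly independent. The same holds for the forms
$z_i^\beta$ and the variables $u_i$.
\end{lemma}

\begin{proof}
A combination of the forms with zero differential is a multiple of $v_0$, and
it vanishes at the common zero. So it suffices to prove that they are
independent as linear forms in $v_0,\dots,v_n$.

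Suppose that $I\subseteq K$ is a minimal dependent set, and let $J$ index the
variables that occur in its forms. Forms of different weights involve disjoint
variables, so all forms of $I$ have the same weight. Their coefficient matrix
is therefore $Y[I,J]$. If $i\in I\cap J$, then $v_i$ occurs in $w_i^\alpha$,
and so $i\notin\cV$.

The matrix $Y[I,J]$ has rank $|I|-1$, and the common zero gives a nonzero
vector in its kernel. Hence $|J|\ge|I|$. Every proper subset of $I$ is
independent, so it involves at least as many variables as it has elements. By
Hall's theorem, $Y[I,J]$ contains an essential minor of size $|I|$. This minor
is nonzero, contradicting the rank. The proof for $z_i^\beta$ is the same,
because $\bar Y$ and $Y$ have the same vanishing minors.
\end{proof}

\section{Dependence on the vanishing minors}

The following lemma is an instance of the known fact that the degree of the
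coordinatewise product of two linear spaces depends only on their matroids; see
\cite{Flip}.

\begin{lemma}\label{lem:pattern}
Let $A$ and $A'$ be matrices with rows $[n]$, columns $B$, and no zero row. The
generic number of solutions of
\[
  v_i(A'u)_i=s_i,\qquad u_i(Av)_i=s_i'\qquad(i\in[n])
\]
depends only on which minors of $A$ and of $A'$ vanish.
\end{lemma}

\begin{proof}
Let $X$ and $X'$ be the intersections of $\Cstar^{2n}$ with the $n$-dimensional
affine spaces $\{(v_1,\dots,v_n,Av)\}$ and $\{(A'u,u_1,\dots,u_n)\}$. The
solutions are the points of $X\cap(s,s')\cdot(X')^{-1}$, where product and
inverse are coordinatewise. For generic data, their number is the total
multiplicity of the stable intersection of $\operatorname{trop}X$ and
$-\operatorname{trop}X'$ \cite[Theorem~3.6.1]{MS}. The tropicalization of $X$
is the Bergman fan, with all multiplicities $1$, of the matroid of the linear
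forms $v_0,\dots,v_n,(Av)_1,\dots,(Av)_n$ \cite[Ch.~4]{MS}. The bases of this
matroid correspond to the nonzero minors of $A$. The same applies to $X'$ and
$A'$.
\end{proof}

\section{Critical points with a linear term}

For affine functions $\ell_k$ on $\C^n$ whose differentials span, and for
generic $\lambda$, the form $\sum\lambda_k\,d\ell_k/\ell_k$ has exactly
$(-1)^n\chi(U)$ zeros on the complement $U$ of their zero sets, and all are
nondegenerate \cite{Varchenko,OT,Huh}. Here $\chi$ is the Euler characteristic.
We need a variant with a linear term and an explicit condition on $\lambda$.
Both features are familiar in the theory of hyperplane arrangements, and we
include a proof for completeness.

\begin{proposition}\label{prop:critical}
Let $f,\ell_1,\dots,\ell_M$ be affine functions on $\C^n$, such that no
$\ell_k$ is identically zero and the $d\ell_k$ span. Let
$U=\{\prod_k\ell_k\ne0\}$, and let $H_A=\{\ell_k=0\text{ for }k\in A\}$ for
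$A\subseteq[M]$. If no nonempty subset of the entries of $\lambda\in\C^M$ sums
to zero, then
\[
  df+\sum_k\lambda_k\frac{d\ell_k}{\ell_k}=0
\]
has finitely many solutions in $U$. Their number, counted with multiplicity, is
$\sum_A(-1)^{n+|A|}$, summed over all $A$ such that $H_A$ is nonempty and $f$
is constant on $H_A$.
\end{proposition}

\begin{proof}
Call the given vector $\lambda^0$, and consider the deformation
\begin{equation}\label{eq:deformed}
  \frac{df}{1+\tau f}+\sum_k\lambda_k\frac{d\ell_k}{\ell_k}=0,
  \qquad x\in U,\quad 1+\tau f(x)\ne0 .
\end{equation}

\emph{Step 1: solutions do not escape.} Take a sequence of solutions
$(x,\lambda,\tau)$ with $(\lambda,\tau)\to(\lambda^0,0)$. We claim that a
subsequence of the points $x$ converges in $U$. We may assume that the order of
the numbers $|\ell_k(x)|$ is fixed and that each has a limit in $[0,\infty]$.
Choose a basis $\{d\ell_b:b\in\mathcal B\}$ greedily, in increasing order of
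$|\ell_b(x)|$, and let $\xi_b$ be the dual basis. Then $d\ell_k(\xi_b)\ne0$
implies $|\ell_b(x)|\le|\ell_k(x)|$. There are constants $f^0$ and $\ell_k^0$
such that
\[
  f=f^0+\sum_bdf(\xi_b)\,\ell_b,\qquad
  \ell_k=\ell_k^0+\sum_bd\ell_k(\xi_b)\,\ell_b .
\]
Evaluating \eqref{eq:deformed} on $\ell_b(x)\xi_b$ gives
\begin{equation}\label{eq:paired}
  \frac{df(\xi_b)\,\ell_b}{1+\tau f}
  +\sum_k\lambda_k\frac{d\ell_k(\xi_b)\,\ell_b}{\ell_k}=0 .
\end{equation}
The sum is bounded, and hence so is the first term. Adding over $b$ gives
$|f-f^0|\le C|1+\tau f|$ for a constant $C$. Since $\tau\to0$, the values
$f(x)$ are bounded and $1+\tau f\to1$.

Let $K=\{k:|\ell_k|\to\infty\}$. For $b\in\mathcal B\cap K$, the boundedness of
the first term forces $df(\xi_b)=0$. Add \eqref{eq:paired} over these $b$. The
coefficient of $\lambda_k$ is zero for $k\notin K$ and tends to $1$ for
$k\in K$. So $\sum_{k\in K}\lambda_k^0=0$, and $K$ is empty.

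Now let $K=\{k:\ell_k\to0\}$, and add \eqref{eq:paired} over
$b\in\mathcal B\cap K$. For $k\in K$, only $b\in K$ occur in the expansion of
$\ell_k$. Hence $\ell_k^0=0$, and the coefficient of $\lambda_k$ is $1$. All
other terms tend to zero, so again $K$ is empty. Thus every $|\ell_k|$ has a
finite nonzero limit, which proves the claim.

\emph{Step 2: the count is locally constant.} The equations \eqref{eq:deformed}
are affine of rank $n$ in $\lambda$, so they define a complex manifold of
dimension $M+1$. By Step 1, its projection to $(\lambda,\tau)$ is proper over a
small ball around $(\lambda^0,0)$. The fibers over this ball are compact affine
algebraic sets and therefore finite. Consequently the number of solutions,
counted with multiplicity, is constant on the ball.

\emph{Step 3: the generic count.} Fix a small $\tau\ne0$ such that $f$ is not
identically $-1/\tau$ on any nonempty $H_A$. Then \eqref{eq:deformed} is the
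equation quoted before the proposition, for the functions
$1+\tau f,\ell_1,\dots,\ell_M$ and the coefficients $(1/\tau,\lambda)$. For
generic $\lambda$ these coefficients are generic up to a common factor. So the
count is $(-1)^n$ times
\[
  \chi\bigl(U\setminus\{f=-1/\tau\}\bigr)
  =\sum_{A\subseteq[M]}(-1)^{|A|}\,\chi\bigl(H_A\setminus\{f=-1/\tau\}\bigr).
\]
The last Euler characteristic is $1$ if $H_A$ is nonempty and $f$ is constant
on it, and it is $0$ otherwise.
\end{proof}

%==============================================================================
\end{document}
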